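# The Saddles of Overparameterized LQR Formulations Realize Every Morse Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which spurious equilibria can appear when the feedback of a linear quadratic regulator (LQR) is trained as a linear feedforward neural network (LFFNN). It first identifies them, at every depth and width, with the critical points of a Riccati cost on the Grassmannians of the input space, and computes their Morse indices for a single hidden layer. The main result is that this cost is essentially arbitrary. Up to one additive constant per rank, every smooth function on the Grassmannians can be approximated by it, together with any number of derivatives. For a Morse function, the critical points, critical values and Hessians can be matched exactly. Stable plants with diagonal dynamics and diagonal weights suffice. In particular, the saddles need not be singular value truncations of the optimal gain, contrary to a statement in the literature. One feature is nevertheless rigid: for almost every plant with $m$ inputs, and one hidden layer of $\kappa\ge m$ neurons, the set of initializations that miss the optimum is empty or has codimension exactly $\kappa-m+1$.

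## 1 Introduction

Policy optimization for the LQR problem has a single critical point, the optimal gain $K^*$. Writing the gain as a product $K_N\cdots K_1$ and training the factors can speed up convergence, but it creates additional equilibria. De Oliveira, Siami and Sontag [8] proved that the resulting gradient flow always converges and that, for one wide hidden layer, the additional equilibria are strict saddles. Their simulations show these saddles slowing down training, and they leave the description of the center-stable manifolds open.

Existing results suggest that the saddles are simple. In linear regression they are indexed by subsets of singular directions [3]. The analogous description for the LQR problem is stated in [8, Corollary 2] and repeated in [13]. It predicts at most $2^m$ equilibrium gains for a generic plant with $m$ inputs. For scalar gains, the saddle geometry is essentially independent of the cost [7].

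Two other works are close to this one. Trager, Kohn and Bruna [14] relate the critical points of linear networks to rank-constrained critical points, and show that convex losses other than least squares can have bad minima in narrow networks. Belabbas [4] studies sensor and actuator design through the trace of a Riccati solution on a Grassmannian. For stable plants, generic weights and weak actuation, he finds the same number of critical points as in regression, with a unique minimum.

The goal of this paper is to determine which configurations of saddles an LQR problem can actually have. For stable plants with nondegenerate saddles, the answer is that Morse theory imposes the only restriction. Corollary 2 of [8] is therefore incorrect, although the convergence theorems of that paper are unaffected.

Section 2 collects background. Section 3 classifies the equilibria, states the realization theorem, and derives consequences for wide and narrow networks. Section 4 gives explicit examples, and Section 5 concludes. All proofs are in the appendices.

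## 2 Theoretical background

The *index* and *nullity* of a critical point are the numbers of negative and zero eigenvalues of its Hessian. A function is *Morse* if all its critical points have nullity zero. The Grassmannian $\mathcal G_r$ is the manifold of orthogonal projectors of rank $r$ on $\mathbb R^m$, with the metric $\frac12\operatorname{tr}(\Delta\Delta')$.

### 2.1 Policy optimization for the LQR problem

A *plant* is a triple $(A,B,Q)$ with $(A,B)$ controllable, $B\in\mathbb R^{n\times m}$ of rank $m$, and $Q\succ0$. The dynamics are $\dot x=Ax+Bu$, the running cost is $x^\top Qx+u^\top u$, and the initial state has identity second moment. A general input weight $R$ can be absorbed into $B$ and the last layer without changing indices.

If $A+BK$ is Hurwitz, the feedback $u=Kx$ has cost $J(K)=\operatorname{tr}P_K$ and gradient [11]
$$\nabla J(K)=2(B^\top P_K+K)L_K,$$
where $P_K,L_K\succ0$ solve
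$$(A+BK)^\top P_K+P_K(A+BK)+K^\top K+Q=0,$$
$$(A+BK)L_K+L_K(A+BK)^\top+I=0.$$
The function $J$ is analytic and has compact sublevel sets [5].

### 2.2 Overparameterization

An LFFNN with $N\ge2$ layers and hidden widths $\kappa_1,\dots,\kappa_{N-1}$ has gain $K=K_N\cdots K_1$. Put $\kappa=\min_i\kappa_i$. Training follows the gradient flow
$$\dot K_i=-(K_N\cdots K_{i+1})^\top\,\nabla J(K)\,(K_{i-1}\cdots K_1)^\top. \tag{1}$$

**Proposition 1** ([8, Theorem 1]). *Every solution of (1) with a stabilizing initial gain exists for all $t\ge0$, remains stabilizing, and converges to an equilibrium.*

In [8] the layers are assumed wide, but the proof holds for all widths. It uses only the compactness of sublevel sets, the bound on the factors in terms of their product from [2, proof of Theorem 3.2], and Łojasiewicz's theorem.

## 3 The equilibria of LFFNN feedback

### 3.1 A Riccati cost on the Grassmannians

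**Definition 1.** A projector $\Pi$ is *admissible* if $(A,B\Pi)$ is stabilizable. Equivalently, the equation
$$A^\top P+PA-PB\Pi B^\top P+Q=0 \tag{2}$$
has a positive semidefinite solution $P(\Pi)$, which is then unique, positive definite and stabilizing. Define the *Riccati cost* and the associated gain by
$$V(\Pi)=\operatorname{tr}P(\Pi),\qquad K_\Pi=-\Pi B^\top P(\Pi).$$
Let $V_r$ be the restriction of $V$ to the admissible part of $\mathcal G_r$. The plant is *nondegenerate* if every $V_r$ is Morse.

Notice that $K_I=K^*$, and that $K_\Pi$ has the same range as $\Pi$. Let $\nu$ be the largest geometric multiplicity of an eigenvalue of $A$ with nonnegative real part, with $\nu=0$ if $A$ is Hurwitz. Controllability gives $\nu\le m$. The next lemma gathers basic facts; item (c) is the gradient formula of [4].

**Lemma 1.**

(a) *The admissible part of $\mathcal G_r$ is open, and it is nonempty if and only if $r\ge\nu$. The function $V_r$ is analytic and has compact sublevel sets.*

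(b) *If $K$ is stabilizing and $\Pi K=K$, then*
$$J(K)=V(\Pi)+\operatorname{tr}\big((K-K_\Pi)L_K(K-K_\Pi)^\top\big).$$

(c) *With $P=P(\Pi)$ and $S=B^\top PL_{K_\Pi}PB$, one has $dV[\Delta]=-\operatorname{tr}(S\Delta)$. Hence $\Pi$ is critical if and only if $(I-\Pi)S\Pi=0$.*

(d) *Almost every plant is nondegenerate.*

As in [3], one factor can now be eliminated in favor of a projector.

**Theorem 1.** *For every depth and all widths, the gains of the equilibria of (1) are exactly the matrices $K_\Pi$, where $\Pi$ is a critical point of $V_r$ and $r\le\min(\kappa,m)$.*

*For $N=2$, the equilibria with gain $K_\Pi$ form a manifold $\mathcal E_\Pi$ of dimension $r\kappa+(\kappa-r)(n-m+r)$. At each of its points, the network cost has*
$$\text{index}=\operatorname{index}_\Pi V_r+(m-r)(\kappa-r),\qquad \text{nullity}=\operatorname{nullity}_\Pi V_r+\dim\mathcal E_\Pi. \tag{3}$$

### 3.2 Every Morse function occurs

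Let $m\ge2$, and let $\mathcal G$ be the disjoint union of $\mathcal G_1,\dots,\mathcal G_{m-1}$. A locally constant function on $\mathcal G$ is a choice of one constant per rank. Call a plant *diagonal* if it has the form
$$\dot x_i=-a_ix_i+b_i^\top u,\qquad Q=\operatorname{diag}(q_1,\dots,q_n),\qquad a_i,q_i>0. \tag{4}$$
For such a plant every projector is admissible. The following is the main result.

**Theorem 2.** *Let $f\in C^\infty(\mathcal G)$, $k\in\mathbb N$ and $\varepsilon>0$, and let $\mathcal Z\subset\mathcal G$ be finite. There are a diagonal plant with $m$ inputs and a locally constant function $c$ such that*
$$\|V-c-f\|_{C^k(\mathcal G)}<\varepsilon,$$
*and $V-c-f$ vanishes on $\mathcal Z$ together with its derivatives up to order $k$.*

A single plant thus realizes independent prescriptions at all intermediate ranks. The constants cannot be dropped, because $V$ is positive and decreases when the range of $\Pi$ is enlarged. The state dimension depends on the prescribed data.

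**Corollary 1.** *For every Morse function $f$ on $\mathcal G$, there are a diagonal plant and a locally constant $c$ such that $V-c$ has exactly the critical points of $f$, with the same values and Hessians.*

*If $\kappa\ge m$, the possible numbers of equilibrium gains of nondegenerate plants with Hurwitz $A$ are exactly $2^m,\ 2^m+2,\ 2^m+4,\dots$*

The count suggested by regression is therefore the smallest possible one.

### 3.3 Wide networks with a single hidden layer

The saddles are arbitrary, but the size of the set they attract is not. Let $\mathcal B$ be the set of stabilizing initializations from which the gain does not converge to $K^*$.

**Theorem 3.** *Let $\kappa\ge m$. At every depth, $\mathcal B$ is empty if and only if $\nu=m$. If $N=2$ and $\nu<m$, then the Hausdorff codimension of $\mathcal B$ is at least $\kappa-m+1$, with equality for every nondegenerate plant.*

For $n=m=1$, this agrees with the set $\{k_1=k_2^\top\}$ found in [8, Proposition 2] for stable plants. Notice that the state dimension plays no role in the required width.

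### 3.4 Narrow networks

With fewer than $m$ neurons in some layer, the prescribed minima become attractors.

**Corollary 2.** *Let $1\le\kappa<m$, let the depth be arbitrary, and take the plant that Corollary 1 associates with $f$. For every local minimizer $\Pi$ of $f$ on $\mathcal G_\kappa$, the gain converges to $K_\Pi$ from a nonempty open set of initializations.*

The imbalanced initializations of [8] make the whole function $V_\kappa$ visible in the dynamics.

**Proposition 2.** *Let $N=2$ and $1\le\kappa<m$. Initialize (1) at $K_2=\mu\Psi_0$, $K_1=F_0/\mu$, where $\Psi_0^\top\Psi_0=I$ and $\Psi_0F_0$ is stabilizing. As $\mu\to\infty$, the projector onto the range of $K_2(\mu^2\tau)$ converges, uniformly for bounded $\tau\ge0$, to the solution of*
$$d\Pi/d\tau=-\operatorname{grad}V_\kappa(\Pi),\qquad \Pi(0)=\Psi_0\Psi_0^\top .$$

By Theorem 2, LQR training can therefore approximate any gradient flow on $\mathcal G_\kappa$ over any bounded time interval. Imbalance slows this motion by the factor $\mu^2$, in contrast with the acceleration proved in [8] for scalar plants.

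## 4 Analysis of explicit examples

Consider first two inputs, so that $\mathcal G_1$ is the circle of lines in the plane. Choose any positive even number of lines, and label them alternately as minima and maxima. By Corollary 1, some plant (4) has exactly these lines as the ranges of its rank-one equilibrium gains. For one hidden layer with $\kappa\ge2$, the corresponding saddles have indices $\kappa-1$ and $\kappa$, alternately.

The description by truncations already fails with two states. Let $A=\operatorname{diag}(1,2)$ and $B=Q=I$, so that
$$K^*=-\operatorname{diag}(1+\sqrt2,\;2+\sqrt5).$$
No proper singular value truncation of $K^*$ is stabilizing, so [8, Corollary 2] would exclude all spurious equilibria. However, every line except the two axes is admissible. By Lemma 1(a), $V_1$ has a minimizer on each of the two resulting arcs, and Theorem 1 gives two rank-one equilibrium gains. The step that fails in [8] is the cancellation of $P_K$ and $L_K$ between gradients evaluated at different gains.

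The same mechanism gives a quantitative bound.

**Proposition 3.** *Let $1\le r<m$, $d=r(m-r)$ and $h\in\mathbb N$, $h\ge1$. There is a plant with $n=rd(h+1)$ states for which $V_r$ has at least $h^d$ local minimizers. For fixed $m$ and $\kappa\ge m$, the number of equilibrium gains can thus grow at least as a constant times $n^{\lfloor m^2/4\rfloor}$.*

## 5 Conclusions

The equilibria of overparameterized LQR training are the critical points of an actuator design problem (Theorem 1). Even for a bank of stable first-order systems, that problem can reproduce any Morse function (Theorem 2). A description of the center-stable manifolds that covers all plants must therefore accommodate arbitrary gradient systems on Grassmannians, although the codimension of their union has a simple formula (Theorem 3).

Two quantitative questions remain. The proof of Theorem 2 uses a separation argument and gives no bound on the number of states. It is also open whether the exponent in Proposition 3 can be improved for nondegenerate plants.

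## A Riccati costs of diagonal systems

A *diagonal triple* is any $(A,B,Q)$ of the form (4), with no controllability or rank requirement. By the implicit function theorem, $P(\Pi)$ is jointly analytic in $\Pi$ and the triple. Fix $k$. All approximations below are in $C^k(\mathcal G)$.

### A.1 Adding Riccati costs

Subsystems driven by the same input interact, so their costs do not simply add. Separating their time scales, in the spirit of [6], leaves only an interaction through the matrix $D=B^\top A^{-1}QA^{-1}B$.

**Lemma 2.** *Given diagonal triples $(A_j,B_j,Q_j)$, $j=1,2$, and $\epsilon>0$, form*
$$A=\operatorname{diag}(A_1,\epsilon^2A_2),\qquad B=\begin{bmatrix}B_1\\ \epsilon B_2\end{bmatrix},\qquad Q=\operatorname{diag}(Q_1,\epsilon^2Q_2).$$
*Then $D=D_1+D_2$. As $\epsilon\to0$, the first diagonal block of $P(\Pi)$ converges in $C^k$ to the Riccati solution $P_1(\Pi)$ of the first triple. The second converges to the positive definite solution of*
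$$A_2Z+ZA_2-ZB_2\Psi(I+\Psi^\top D_1\Psi)^{-1}\Psi^\top B_2^\top Z+Q_2=0, \tag{5}$$
*where $\Pi=\Psi\Psi^\top$ and $\Psi^\top\Psi=I$.*

**Proof.** The formula for $D$ is immediate. Write
$$P=\begin{bmatrix}X&\epsilon Y\\ \epsilon Y^\top&Z\end{bmatrix},\qquad E_1=B_1^\top X+\epsilon^2B_2^\top Y^\top,\qquad E_2=B_1^\top Y+B_2^\top Z.$$
After division by powers of $\epsilon$, the blocks of (2) are
$$\begin{aligned}
A_1X+XA_1-E_1^\top\Pi E_1+Q_1&=0,\\
A_1Y+\epsilon^2YA_2-E_1^\top\Pi E_2&=0,\\
A_2Z+ZA_2-E_2^\top\Pi E_2+Q_2&=0.
\end{aligned}$$

Set $\epsilon=0$. The first equation is solved by $X=P_1(\Pi)$. The second determines $Y$ linearly from $Z$, because $A_1-XB_1\Pi B_1^\top$ is Hurwitz.

Put $H=B_1^\top A_1^{-1}XB_1$ and $T=I-\Psi^\top H\Psi$. The second equation gives $E_2=H\Pi E_2+B_2^\top Z$, hence
$$T\,\Psi^\top E_2=\Psi^\top B_2^\top Z.$$
Multiplying the first equation by $B_1^\top A_1^{-1}$ on the left and by its transpose on the right gives $H+H^\top-H\Pi H^\top+D_1=0$. Thus $TT^\top=I+\Psi^\top D_1\Psi$, and the third equation becomes (5).

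At this solution the Jacobian in $(X,Y,Z)$ is invertible. Indeed, successive elimination inverts a Lyapunov operator of a Hurwitz matrix, then a Hurwitz matrix, and then another such Lyapunov operator. Since $\mathcal G$ is compact, the implicit function theorem continues the solution smoothly in $(\epsilon,\Pi)$ for small $\epsilon$. The resulting $P$ is positive definite, so it equals $P(\Pi)$. ∎

**Lemma 3.** *Let $V^0,\dots,V^e$ be Riccati costs of diagonal triples, and let $\eta>0$. There are functions $W^j$ with $\|W^j-V^j\|_{C^k}<\eta$ such that, for all $\theta_0,\dots,\theta_e>0$, the function $\sum_j\theta_jW^j$ is exactly the Riccati cost of a diagonal plant.*

**Proof.** We first make the matrix $D$ of a given triple scalar. Choose $\delta>\|D\|$ and use Lemma 2 to append
$$\big(-I_m,\ \ \zeta^{-1/2}(\delta I-D)^{1/2},\ \ \zeta I_m\big).$$
The new triple has $D=\delta I$. The solution of (5) is $\zeta$ times a function independent of $\zeta$. Taking $\zeta$ and then $\epsilon$ small, the new diagonal block of $P$ and the change in the old one are both arbitrarily small.

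Next, append any other triple with its input matrix multiplied by $\sqrt{1+\delta}$. Equation (5) is then the original Riccati equation of that triple.

Alternating these two operations yields a triple with at least $m$ states, partitioned into sets $I_0,\dots,I_e$, such that $W^j=\sum_{i\in I_j}P_{ii}$ is within $\eta$ of $V^j$. The auxiliary states are placed in $I_0$. A small perturbation preserves these strict inequalities while making the $a_i$ distinct, the $b_i$ nonzero, and $B$ of rank $m$. The triple is then a plant.

Finally, let $\Theta$ be diagonal with entry $\theta_j$ on $I_j$. The diagonal plant $(A,\Theta^{-1/2}B,\Theta Q)$ has Riccati solution $\Theta^{1/2}P\Theta^{1/2}$, whose trace is $\sum_j\theta_jW^j$. ∎

### A.2 Riccati costs satisfy no linear relation

**Lemma 4.** *A continuous linear functional $\Lambda$ on $C^k(\mathcal G)$ that vanishes on the Riccati costs of all diagonal triples is zero.*

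**Proof.** *Step 1: expansion in the actuator strength.* Replace $B$ by $\sqrt\gamma B$, and put $\Gamma=B\Pi B^\top$. The solution of (2) is smooth in $(\gamma,\Pi)$ near $\gamma=0$. Its Taylor coefficients $P^{(j)}$ in $\gamma$ therefore satisfy $\Lambda(\operatorname{tr}P^{(j)})=0$.

They are given by $P^{(0)}=\operatorname{diag}(p_i)$, where $p_i=q_i/(2a_i)$, and
$$(a_u+a_v)P^{(j)}_{uv}=-\sum_{i=0}^{j-1}\big(P^{(i)}\Gamma P^{(j-1-i)}\big)_{uv}.$$
By induction,
$$P^{(j)}_{uv}=(-1)^j\sum_{\substack{i_0,\dots,i_j\\ i_0=u,\ i_j=v}}w(a_{i_0},\dots,a_{i_j})\;p_{i_0}\Gamma_{i_0i_1}p_{i_1}\cdots\Gamma_{i_{j-1}i_j}p_{i_j},$$
where $w(\alpha_0)=1$ and
$$w(\alpha_0,\dots,\alpha_j)=\frac1{\alpha_0+\alpha_j}\sum_{i=0}^{j-1}w(\alpha_0,\dots,\alpha_i)\,w(\alpha_{i+1},\dots,\alpha_j).$$
With $t_0=t_{j+1}=0$, this recursion is solved by
$$w(\alpha_0,\dots,\alpha_j)=\int_{(0,\infty)^j}\exp\Big(-\sum_{i=0}^j\alpha_i|t_{i+1}-t_i|\Big)\,dt_1\cdots dt_j. \tag{6}$$
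To check this, split the integral according to which variable is smallest, and subtract that variable from the others.

Now take states $0,\dots,d$ and $j=d+1$. The $p_i$ can be varied independently of the $a_i$ and $b_i$. Hence $\Lambda$ annihilates the coefficient of $p_0^2p_1\cdots p_d$ in $\operatorname{tr}P^{(d+1)}$. The contributing index sequences are $(0,\sigma(1),\dots,\sigma(d),0)$, where $\sigma$ is a permutation.

This coefficient is multilinear in $M_i=b_ib_i^\top$, so the relation extends to arbitrary symmetric $M_i$. Take $M_0=I$ and write $\tilde M=\Pi M\Pi$. For all positive $a_0,\dots,a_d$ we obtain
$$\sum_\sigma w(a_0,a_{\sigma(1)},\dots,a_{\sigma(d)},a_0)\,\Lambda_\sigma=0,\qquad \Lambda_\sigma:=\Lambda\big(\operatorname{tr}(\tilde M_{\sigma(1)}\cdots\tilde M_{\sigma(d)})\big). \tag{7}$$

*Step 2: Laplace inversion.* A *route* in the cube $\{\pm1\}^d$ starts at any vertex and flips each coordinate once, in some order $\sigma$. For $s\in\mathbb R^{d+1}$ define
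$$h_s(\rho)=s_0+\sum_{i=1}^d\rho_is_i .$$
Let $\Phi(s)$ be the sum of $\Lambda_\sigma$ over all routes on which $h_s>0$ at every vertex.

In the integral (6) for the term $\sigma$ of (7), substitute
$$s_0=t_1+t_{d+1},\qquad t_{i+1}-t_i=-\rho_{\sigma(i)}s_{\sigma(i)}\quad(1\le i\le d),$$
with $s_i>0$ and $\rho\in\{\pm1\}^d$. Then $dt=\frac12ds$, and $2t_1,\dots,2t_{d+1}$ are the values of $h_s$ along the route with start $\rho$ and order $\sigma$. So (7) says that the Laplace transform of the bounded function $\Phi$ on $(0,\infty)^{d+1}$ vanishes. Hence $\Phi=0$ almost everywhere on that orthant.

It follows that
$$\Phi(s)=0\quad\text{whenever } s_1,\dots,s_d>0 \text{ and } h_s \text{ has no zero on the cube.} \tag{8}$$
For $s_0>0$ this holds because $\Phi$ is constant near $s$. For $s_0\le0$ no route contributes, since $h_s(\rho)+h_s(-\rho)=2s_0$.

*Step 3: isolating a few routes.* Let $d=2l$. For $\xi=(\xi_0,\dots,\xi_l)\in\{\pm1\}^{l+1}$, put $y_i=2^i\xi_i$, and define $s(\xi)$ by
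$$s_0=y_0+y_l,\qquad s_{2i-1}=2^i\omega-y_{i-1},\qquad s_{2i}=2^i\omega-y_i\quad(1\le i\le l),$$
where $\omega$ is large.

Call a vertex *neutral* if $(\rho_{2i-1},\rho_{2i})=(\beta_i,-\beta_i)$ for every $i$, for some $\beta\in\{\pm1\}^l$. At any other vertex, $h_s$ has the sign of the nonzero number $\sum_i2^i(\rho_{2i-1}+\rho_{2i})$, independently of $\xi$. At a neutral vertex, setting $\beta_0=1$ and $\beta_{l+1}=-1$,
$$h_s=\sum_{i=0}^l(\beta_i-\beta_{i+1})y_i .$$
Give this vertex the *label* $\lambda=\max\{i:\beta_i=1\}\in\{0,\dots,l\}$. The last nonzero term of the sum is $2y_\lambda$, and it dominates the others. So $h_s$ has the sign of $\xi_\lambda$.

By (8),
$$\sum_\xi \xi_0\xi_1\cdots\xi_l\,\Phi(s(\xi))=0 .$$
In this sum a route has total weight one if it visits all $l+1$ labels and $h_s>0$ at its non-neutral vertices. Every other route has weight zero.

A route has $2l+1$ vertices, and no two neutral vertices are adjacent. A surviving route therefore starts at a neutral vertex and flips the two coordinates of each pair consecutively. Positivity forces each pair to pass through $(+1,+1)$. Changing $\beta_i$ from $-1$ to $1$ thus contributes the factor $X_i=\tilde M_{2i-1}\tilde M_{2i}$ to the product in (7). The opposite change contributes $X_i^\top$.

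The surviving routes correspond in this way to the routes of $\beta$ in $\{\pm1\}^l$ that visit each label once. Exactly one vertex of such a route has $\beta_l=1$. So coordinate $l$ is either flipped last, from $-1$ to $1$, or flipped first, from $1$ to $-1$. Deleting that vertex leaves an arbitrary route of the same kind in dimension $l-1$.

The sum of the surviving products is therefore $Y_l$, where
$$Y_0=\Pi,\qquad Y_i=Y_{i-1}X_i+X_i^\top Y_{i-1}.$$
We conclude that $\Lambda(\operatorname{tr}Y_l)=0$.

*Step 4: generating all polynomials.* Let $\mathcal Y$ be the span of all the matrix functions $Y_l$, over all $l\ge1$ and all symmetric $M_i$. It contains $\Pi$, and its elements satisfy $Y=\Pi Y\Pi$ and $\Lambda(\operatorname{tr}Y)=0$. It is invariant under
$$\mathcal D_X:\ Y\mapsto YX+X^\top Y$$
for each $X$ in the span $\mathcal X$ of the functions $\tilde M\tilde M'$.

For $b\in\mathbb R^m$, the space $\mathcal X$ contains $\Pi bb^\top\Pi$. Writing $r=\operatorname{tr}\Pi$, it also contains
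$$X_b:=\sum_{j=1}^m\big(\Pi(e_jb^\top+be_j^\top)\Pi\big)^2=(b^\top\Pi b)\,\Pi+(r+2)\,\Pi bb^\top\Pi .$$
Since $\sum_iX_{e_i}=(2r+2)\Pi$, the space $\mathcal Y$ is invariant under multiplication by the function $r$. For $Y\in\mathcal Y$ it follows that
$$2(b^\top\Pi b)\,Y=\mathcal D_{X_b}Y-(r+2)\,\mathcal D_{\Pi bb^\top\Pi}Y\in\mathcal Y .$$

The functions $b^\top\Pi b$ generate the algebra of polynomials in the entries of $\Pi$. Hence $g\Pi\in\mathcal Y$, and $\Lambda(rg)=0$, for every polynomial $g$. On $\mathcal G$ the function $1/r$ is itself a polynomial in $r$. Thus $\Lambda$ vanishes on all polynomials, which are dense in $C^k(\mathcal G)$. ∎

## B Proofs of main results

**Proof of Lemma 1.** (a) Openness and analyticity follow from the implicit function theorem. If $V(\Pi_j)$ is bounded, a subsequence of $(\Pi_j,P(\Pi_j))$ converges to a solution of (2) with $P\succeq0$. The limit projector is then admissible, so sublevel sets are compact.

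For an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$, let the rows of $U_\lambda$ be a basis of its left eigenspace. By the Hautus test, the range of $\Psi\in\mathbb R^{m\times r}$ is admissible if and only if every $U_\lambda B\Psi$ has full row rank. This requires $r\ge\nu$. Conversely, $U_\lambda B$ has full row rank by controllability, so a generic $\Psi$ works when $r\ge\nu$.

(b) For $P=P(\Pi)$ and $\Pi K=K$, equation (2) gives
$$(A+BK)^\top P+P(A+BK)+K^\top K+Q=(K-K_\Pi)^\top(K-K_\Pi).$$
Multiply by $L_K$ and take the trace.

(c) With $A_c=A+BK_\Pi$, differentiating (2) gives
$$A_c^\top\,dP+dP\,A_c=PB\Delta B^\top P. \tag{9}$$
Multiply by $L_{K_\Pi}$ and take the trace. The tangent vectors $\Delta$ are the symmetric matrices that are block off-diagonal with respect to $\Pi$, which gives the criterion.

(d) Since $PB$ is injective, (9) shows that $\Pi\mapsto P(\Pi)$ is an immersion. By Sard's theorem, $\operatorname{tr}(\Sigma P(\cdot))$ is Morse for almost every symmetric $\Sigma$. The plant $(T^{-1}AT,T^{-1}B,T^\top QT)$ has Riccati cost $\operatorname{tr}(TT^\top P(\cdot))$, so it is nondegenerate for almost every invertible $T$. By Fubini's theorem, some fixed $T$ sends almost every plant to a nondegenerate one. That transformation is linear and invertible, which proves the claim. ∎

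**Proof of Theorem 1.** At an equilibrium put $G=\nabla J(K)$. The equations for $i=1$ and $i=N$ imply $K^\top G=0$ and $GK^\top=0$. Let $\Pi$ project onto the range of $K$, so that its rank is at most $\min(\kappa,m)$.

Then $\Pi G=0$, which means $K=-\Pi B^\top P_K$. Substituting into the Lyapunov equation shows that $P_K$ solves (2). Therefore $K=K_\Pi$, and
$$G=2(I-\Pi)B^\top P_KL_K,\qquad GK^\top=-2(I-\Pi)S\Pi. \tag{10}$$
By Lemma 1(c), $\Pi$ is critical.

Conversely, let $\Pi=\Psi\Psi^\top$ be critical of rank $r\le\kappa$, with $\Psi^\top\Psi=I$. Take $K_N=\Psi$, $K_1=\Psi^\top K_\Pi$ and all other layers equal to $I_r$, padded with zeros to the required sizes. By (10), $K_N^\top G=0$ and $GK_1^\top=0$, so this is an equilibrium.

Now let $N=2$. By (10) the range of $G$ is $\ker\Pi$, so at any point of $\mathcal E_\Pi$ the range of $K_2$ equals that of $\Pi$. Choose orthonormal input coordinates in which $\Pi=\operatorname{diag}(I_r,0)$. The last $m-r$ rows of $G$ form a matrix $G_\perp$ of full row rank.

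The cost is invariant under $(K_1,K_2)\mapsto(T^{-1}K_1,K_2T)$, so we may assume $K_2=\operatorname{diag}(I_r,0)$. Nearby networks have unique coordinates
$$K_2=\begin{bmatrix}I&0\\X&Y\end{bmatrix}T,\qquad K_1=T^{-1}\begin{bmatrix}F\\Z\end{bmatrix},\qquad T=\begin{bmatrix}T_1&T_2\\0&I\end{bmatrix},$$
in which
$$K=\begin{bmatrix}F\\XF+YZ\end{bmatrix}.$$
The cost does not depend on the $r\kappa$ entries of $(T_1,T_2)$. Locally, $\mathcal E_\Pi$ is given by $X=0$, $Y=0$, $G_\perp Z^\top=0$, with $F$ fixed. This yields its dimension.

The second-order Taylor term of the cost has the form
$$q_0(\delta F,X)+\big\langle Y,\ G_\perp\delta Z^\top+\Xi\big\rangle,$$
where $q_0$ is its restriction to $Y=0$ and $\Xi$ is linear in $(\delta F,X,Y)$. Since $G_\perp$ has full row rank, $W=G_\perp\delta Z^\top+\Xi$ can replace $(m-r)(\kappa-r)$ of the coordinates of $\delta Z$. The form $\langle Y,W\rangle$ is nondegenerate of index $(m-r)(\kappa-r)$. The remaining $(\kappa-r)(n-m+r)$ coordinates of $\delta Z$ are null directions.

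Finally, let $\Pi_X$ project onto the range of $\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]$, and write $K_{\Pi_X}=\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]F(X)$. Lemma 1(b) gives
$$q_0=\tfrac12\operatorname{Hess}V_r[X,X]+\operatorname{tr}(EL_KE^\top),\qquad E=\delta F-dF_0[X].$$
The last term is positive definite in $E$, and (3) follows. ∎

**Proof of Theorem 2.** Let $\mathcal V$ be the closure in $C^k(\mathcal G)$ of the set of functions $V-c$, where $V$ is the cost of a diagonal triple and $c$ is locally constant. By Lemma 3, $\mathcal V$ is a convex cone. Taking $B=0$ shows that it contains all locally constant functions.

Suppose that $\mathcal V\ne C^k(\mathcal G)$. By the Hahn–Banach theorem, some nonzero continuous functional $\Lambda$ is nonnegative on $\mathcal V$. It necessarily vanishes on locally constant functions.

For an orthogonal matrix $O$, the triple $(A,BO,Q)$ has cost $V_O(\Pi)=V(O\Pi O^\top)$. The Haar average of $V_O$ is constant on each $\mathcal G_r$. So the continuous nonnegative function $O\mapsto\Lambda(V_O)$ has mean zero, and $\Lambda(V)=0$. This holds for every diagonal triple, contradicting Lemma 4. Hence $\mathcal V=C^k(\mathcal G)$.

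It remains to obtain exact agreement on $\mathcal Z$. Let $\mathcal J:C^k(\mathcal G)\to\mathbb R^e$ list the partial derivatives of order at most $k$ at the points of $\mathcal Z$, in fixed charts. This map is continuous and onto. We can thus choose $f_0,\dots,f_e$ within $\varepsilon/2$ of $f$ such that the points $\mathcal Jf_j$ span a simplex with $\mathcal Jf$ in its interior.

By density and Lemma 3, each $f_j$ can be approximated arbitrarily well by $W^j-c_j$, with $c_j$ locally constant and the $W^j$ as in that lemma. If the approximations are close enough, then
$$\mathcal Jf=\sum_j\theta_j\,\mathcal J(W^j-c_j)$$
for some $\theta_j>0$ with sum one. The function $V=\sum_j\theta_jW^j$ is the cost of a diagonal plant. With $c=\sum_j\theta_jc_j$, it has both required properties. ∎

**Proof of Corollary 1.** Apply Theorem 2 with $k=2$ and $\mathcal Z$ the critical set of $f$. A function sufficiently $C^2$-close to $f$ has exactly one critical point near each point of $\mathcal Z$, and no others. The agreement on $\mathcal Z$ gives the first claim.

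By Theorem 1, the equilibrium gains of a plant with Hurwitz $A$ correspond bijectively to the critical points of $V$ on $\mathcal G_0,\dots,\mathcal G_m$. The mod 2 Betti numbers of $\mathcal G_r$ sum to $\binom mr$. By the Morse inequalities, a Morse function on $\mathcal G_r$ has at least that many critical points, and the excess is even.

Conversely, $\operatorname{tr}(M\Pi)$ has exactly $\binom mr$ critical points on $\mathcal G_r$, all nondegenerate, when $M$ is symmetric with simple spectrum. Any number of cancelling pairs of critical points can be inserted near a regular point in $\mathcal G_1$. The first claim realizes the resulting function. ∎

**Proof of Theorem 3.** By Proposition 1, $\mathcal B$ is empty if and only if $K^*$ is the only equilibrium gain. If $\nu=m$, the only admissible projector is $I$, so this is the case. If $\nu<m$, then $V_{m-1}$ attains its minimum at some $\bar\Pi$ by Lemma 1(a), and Theorem 1 gives a spurious equilibrium.

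Let $N=2$. By (3), every spurious equilibrium has index at least $\kappa-m+1$. By the center-stable manifold theorem [12, Theorem III.7], it has a neighborhood such that every forward orbit staying in that neighborhood lies in a $C^1$ manifold of codimension equal to the index.

As in [8, Appendix A], cover the spurious equilibria by countably many such neighborhoods. Then $\mathcal B$ lies in the union of the preimages of these manifolds under the time-$j$ maps of (1), $j\in\mathbb N$. These maps are diffeomorphisms between open sets, so the codimension of $\mathcal B$ is at least $\kappa-m+1$.

For a nondegenerate plant, (3) shows that along $\mathcal E_{\bar\Pi}$ the index is exactly $\kappa-m+1$, and that the kernel of the Hessian is the tangent space. So $\mathcal E_{\bar\Pi}$ is a normally hyperbolic manifold of equilibria. Near any point of such a manifold, the local stable manifolds of its points form a $C^1$ manifold whose codimension is the number of unstable eigenvalues [9, Theorem 9.1]. That manifold lies in $\mathcal B$, which proves equality. ∎

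**Proof of Corollary 2.** Take an equilibrium with gain $K_\Pi$. The gain of every nearby network has rank exactly $\kappa$, and its range projector $\Pi'$ is close to $\Pi$. By Lemma 1(b), its cost is at least $V(\Pi')\ge V(\Pi)$. So the equilibrium is a local minimum.

Local minima of analytic functions are Lyapunov stable for the gradient flow [1]. By Proposition 1, nearby solutions therefore converge to nearby equilibria. Since $\Pi$ is an isolated critical point, Theorem 1 shows that these equilibria have gain $K_\Pi$. ∎

**Proof of Proposition 2.** Put $\Psi=K_2/\mu$, $F=\mu K_1$, $\tau=t/\mu^2$ and $G=\nabla J(\Psi F)$. Then (1) becomes
$$\Psi'=-GF^\top,\qquad \mu^{-4}F'=-\Psi^\top G .$$
Freeze a full-rank $\Psi$ with admissible range projector $\Pi$. The fast equation is the gradient flow of $F\mapsto J(\Psi F)$, which has compact sublevel sets. As in the proof of Theorem 1, its only critical point is given by $\Psi F=K_\Pi$. By Lemma 1(b), this is a nondegenerate minimum. It is therefore exponentially stable, locally uniformly in $\Psi$, and attracts every $F$ for which $\Psi F$ is stabilizing.

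Under these conditions Tikhonov's theorem [10] applies: $\Psi$ converges to the solution of the reduced equation, uniformly on compact intervals on which that solution exists. In the reduced equation $\Psi^\top\Psi'=0$, so $\Psi^\top\Psi=I$ is preserved. By (10), $\Psi'=2(I-\Pi)S\Psi$. Hence
$$\Pi'=2\big((I-\Pi)S\Pi+\Pi S(I-\Pi)\big)=-\operatorname{grad}V_\kappa(\Pi),$$
by Lemma 1(c). This solution exists for all $\tau\ge0$ by Lemma 1(a). ∎

## C Proof for the explicit examples

**Proof of Proposition 3.** Introduce a block of $r$ states for each triple $(i,j,c)$ with $1\le i\le m-r$, $1\le j\le r$ and $c\in\{0,\dots,h\}$. Let $A$ act on each block as a positive scalar, with distinct scalars for distinct blocks, and let $Q=I$. The block $B_{ijc}$ of $B$ is obtained from $[I_r\ \ 0]$ by replacing row $j$ with $e_{r+i}^\top-c\,e_j^\top$.

Each block has rank $r$, so $(A,B)$ is controllable. The rows with $c=0$ and $c=1$ span $\mathbb R^m$, so $B$ has rank $m$. Moreover,
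$$\det\Big(B_{ijc}\begin{bmatrix}I\\X\end{bmatrix}\Big)=X_{ij}-c .$$
By the Hautus test, $\Pi_X$ is admissible if and only if no entry of $X$ belongs to $\{0,\dots,h\}$.

The cube $[0,h]^d$ thus contains $h^d$ open unit boxes that are admissible and have inadmissible boundaries. By Lemma 1(a), $V_r$ attains a minimum inside each box. Taking $r=\lfloor m/2\rfloor$ and applying Theorem 1 gives the last claim. ∎
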